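\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\prank}{\mathrm{rank}_{\mathrm{psd}}}
\newcommand{\rprank}{\mathrm{rank}^{\R}_{\mathrm{psd}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An asymptotic sphere-covering bound on the PSD-rank of inner product}
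\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Wei and de Wolf showed that the $N$-by-$N$ inner product matrix, where $N=2^n$ and $n$ is even, has positive semidefinite rank (PSD-rank) between $\sqrt{N-1}$ and $2\sqrt N$. We prove that its PSD-rank over the complex numbers is at least $(\sqrt2-o(1))\sqrt N$. More generally, any set $X$ containing a constant fraction of the rows requires size $(1-o(1))\sqrt{2|X|}$, and in this statement the constant $\sqrt2$ is optimal. By a recent construction of almost coverings, for infinitely many $n$ it is attained after deleting only $o(N)$ rows. For the whole matrix, known covering codes give the upper bound $1.625\sqrt N$ for large even $n$. We also show that every complex matrix with the support of inner product has rank at least $(2/\sqrt3-o(1))\sqrt N$. The same bound determines the nondeterministic quantum communication complexity of inner product exactly for even $n\ge4$.
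\end{abstract}

\section{Introduction}

\subsection{Background}

The \emph{PSD-rank} of a nonnegative matrix $A$, written $\prank(A)$, is the least $d$ for which $A(x,y)=\Tr(E_xF_y)$ with $d$-by-$d$ complex positive semidefinite matrices $E_x$ and $F_y$. It measures the size of semidefinite formulations of polytopes, and also the quantum communication needed to compute a matrix in expectation \cite{GPT13,FMP+12}. Counting dimensions gives $\prank(A)\ge\sqrt{\rank(A)}$. For real factors the same count gives about $\sqrt{2\rank(A)}$.

Lee, Wei and de Wolf \cite{LWW14} found two basic Boolean matrices for which this simple bound has the right order. For the nonequality matrix it even has the right constant, and so complex factors save a factor of $\sqrt2$ over real ones. The other example is the inner product matrix $\IP_n(x,y)=x\cdot y \bmod 2$, of size $N=2^n$ and rank $N-1$. Here they gave factorizations of size $2\sqrt N$ for even $n$ and $\frac32\sqrt2\sqrt N$ for odd $n$. We ask how far these factorizations can be improved. In particular, can complex factors bring inner product down to the rank bound, as they do for nonequality?

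We know of no earlier lower bound on $\prank(\IP_n)$ that beats the rank bound. The functionals introduced in \cite{LWW14} are large when the columns of a matrix are easy to distinguish, whereas any two nonzero columns of $\IP_n$ share half of their support. Strong lower bounds are now available for slack matrices, from the work of Lee, Raghavendra and Steurer \cite{LRS15} to that of Pelleriti and Pokutta \cite{PP26}. Those methods separate PSD-rank from rank, and are not aimed at matrices whose PSD-rank is close to $\sqrt{\rank(A)}$.

A second question is whether the factorization can be made much smaller if we may change the nonzero entries. This leads to the \emph{nondeterministic rank} $\nrank(A)$, the least rank of a complex matrix with the same support as $A$. It is a lower bound on PSD-rank \cite{LT12}, and it characterizes nondeterministic quantum communication \cite{Wol03}. If $M$ has rank $d$ and the support of $\IP_n$, then for small $\delta>0$ the matrix with entries $\delta-|M(x,y)|^2$ has rank at most $d^2+1$ and the signs of a Hadamard matrix. Forster's sign-rank bound \cite{For02} then gives $d=\Omega(N^{1/4})$. This is the best bound we know how to obtain from earlier work. Applied directly, the rank bounds for design matrices \cite{BDWY11,DSW14a} give only a constant for so dense a support.

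\subsection{Our results}

Our main result (Theorem~\ref{thm:main}) is that
\[
\prank(\IP_n)\ \ge\ (\sqrt2-o(1))\sqrt N .
\]
Thus complex factorizations of inner product asymptotically obey the dimension bound for \emph{real} factorizations, in contrast to nonequality. The theorem applies to every set $X$ containing a constant fraction of the rows, for which it gives $(1-o(1))\sqrt{2|X|}$.

The constant has an interpretation in coding theory. In Section~\ref{sec:upper} we observe that a binary linear code of codimension $n$ and covering radius~2 gives a factorization of $\IP_n$ whose size is the length of the code. The sphere-covering bound says that this length is at least $(\sqrt2-o(1))\sqrt N$, and our theorem extends that bound to all complex PSD-factorizations. Codes also show that the constant in our theorem is optimal. A classical construction attains it for about half of the rows. A recent construction \cite{Cov26} attains it for all but $o(N)$ rows, for infinitely many $n$.

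For the whole matrix and large $n$, known codes reduce the constants of \cite{LWW14} from $2$ to $1.625$ for even $n$, and from about $2.12$ to about $1.77$ for odd $n$. We do not close the remaining gap for the whole matrix.

For the second question we prove $\nrank(\IP_n)\ge\frac2{\sqrt3}(\sqrt N-1/\sqrt N)$ (Theorem~\ref{thm:support}). Hence changing the nonzero entries saves at most a constant factor. For even $n\ge4$ it follows that the $(n/2+1)$-qubit protocol of \cite{LWW14} uses exactly the minimum number of qubits. The method also gives polynomially larger bounds. If a support with $m$ columns is unbiased and $2k$-wise independent, for fixed $k$, then its nondeterministic rank is $\Omega(m^{k/(k+1)})$ (Theorem~\ref{thm:moore}). This is tight for $k=1,2,3,5$.

All our lower bounds begin as Forster's does, by putting the column vectors in isotropic position. They then examine the spectra of signed sums of the corresponding projections.

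\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. All projections are orthogonal. A \emph{state} is a positive semidefinite matrix of trace one. For $x,y\in\F_2^n$ let $\chi_x(y)=(-1)^{x\cdot y}$. The symbol $\E_x$ denotes the average over all $x\in\F_2^n$. For $X\subseteq\F_2^n$, the matrix $\IP_X$ consists of the rows of $\IP_n$ indexed by $X$.

\subsection{PSD-rank}

Let $\rprank(A)$ be the PSD-rank with real symmetric factors, so that $\prank(A)\le\rprank(A)$. We need two known facts.

\begin{fact}[\cite{GPT13}]\label{fact:root}
If $M$ is real and $A(x,y)=M(x,y)^2$ for all $x,y$, then $\rprank(A)\le\rank(M)$.
\end{fact}

\begin{fact}[\cite{LT12}]\label{fact:nrank}
Every nonnegative matrix $A$ satisfies $\nrank(A)\le\prank(A)$.
\end{fact}

For the first, write $M(x,y)=u_x^Tf_y$ and take the factors $u_xu_x^T$ and $f_yf_y^T$. For the second, pick generic vectors $u_x$ and $f_y$ in the ranges of $E_x$ and $F_y$. Then $u_x^*f_y=0$ exactly when $\Tr(E_xF_y)=0$.

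\subsection{Isotropic position}\label{sec:iso}

\begin{definition}
Let $(v_y)_{y\in S}$ be unit vectors in $\C^r$. Put
\[
s=|S|,\qquad p=r/s,\qquad \sigma_y=v_yv_y^*,\qquad K_{yz}=v_y^*v_z .
\]
The family is \emph{isotropic} if $p\sum_{y\in S}\sigma_y=I$.
\end{definition}

We keep this notation throughout. In an isotropic family, every $y\in S$ and every projection $U$ satisfy
\begin{equation}\label{eq:mass}
\sum_{z\in S}|K_{yz}|^2=\frac1p,\qquad \sum_{z\in S}\|Uv_z\|^2=\frac{\rank(U)}p .
\end{equation}

The next lemma is a version of the theorem of Barthe and Forster \cite{Bar98,For02}. Passing to a subfamily to avoid a general position assumption is also a known device; see \cite{DSW14b}. The appendix proves the form we use.

\begin{lemma}\label{lem:iso}
Let $(f_y)_{y\in Y}$ be a finite nonempty family of nonzero vectors in $\C^d$. There are a nonempty $S\subseteq Y$ and a linear bijection $L:\mathrm{span}\{f_y:y\in S\}\to\C^r$ such that the vectors $v_y=Lf_y/\|Lf_y\|$, $y\in S$, are isotropic, with $r\le d$ and $p\le d/|Y|$.
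\end{lemma}

Now let an isotropic family be indexed by $S\subseteq\F_2^n\setminus\{0\}$. For $x\in\F_2^n$ define
\[
G_x=p\sum_{y\in S}\chi_x(y)\sigma_y .
\]
Isotropy and the orthogonality of characters give
\begin{equation}\label{eq:G}
-I\preceq G_x\preceq I,\qquad \E_x\,G_x^2=p^2\sum_y\sigma_y=pI .
\end{equation}
Since $I+G_x=2p\sum_{y:\,x\cdot y=0}\sigma_y$, we also have
\begin{equation}\label{eq:eig}
G_xu=-u\quad\text{whenever } u\perp v_y\text{ for all }y\in S\text{ with }x\cdot y=0 .
\end{equation}

A \emph{line} is a three-element subset $\ell=\{y,z,w\}$ of $S$ with $y+z+w=0$. Two points lie on at most one line. As $0\notin S$, every solution of $y+z+w=0$ in $S$ is one of the six orderings of a line. We put
\[
t(\ell)=\re(K_{yz}K_{zw}K_{wy}),
\]
which does not depend on the ordering.

\section{Two lower bounds based on the support}

\subsection{The inner product function}

By \eqref{eq:eig}, the zeros in row $x$ force an eigenvalue $-1$ in $G_x$. We compare this with the second and third moments of $G_x$.

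\begin{theorem}\label{thm:support}
$\displaystyle \nrank(\IP_n)\ge\frac2{\sqrt3}\Big(\sqrt N-\frac1{\sqrt N}\Big)$.
\end{theorem}

\begin{proof}
Let $M(x,y)=u_x^*f_y$ have the support of $\IP_n$, where $u_x,f_y\in\C^d$. Apply Lemma~\ref{lem:iso} to the vectors $f_y$ with $y\ne0$, so that $p\le d/(N-1)$.

Suppose that $x\cdot y=1$ for some $y\in S$. The functional $v\mapsto u_x^*L^{-1}v$ on $\C^r$ is then nonzero, and it vanishes on every $v_y$ with $x\cdot y=0$. By \eqref{eq:eig}, $G_x$ has the eigenvalue $-1$. The $\F_2$-span of $S$ has at least $s+1$ elements, so this happens for at least a fraction $s/(s+1)$ of all $x$. The function $\lambda^2-\lambda^3$ is nonnegative on $[-1,1]$ and equals $2$ at $-1$. Therefore
\begin{equation}\label{eq:third}
\frac{2s}{s+1}\le\E_x\Tr(G_x^2-G_x^3)=p^2s-6p^3\sum_\ell t(\ell).
\end{equation}

Fix a line $\ell$, and let $\mu$ be the average of $|K_{yz}|^2$ over its three pairs. The AM--GM inequality gives $-t(\ell)\le\mu^{3/2}$. The Gram determinant of the three vectors is $1-3\mu+2t(\ell)\ge0$, so $-t(\ell)\le(1-3\mu)/2$. Using the first bound when $\mu\le1/4$ and the second otherwise, we get $-t(\ell)\le\mu/2$. Summing over lines and using \eqref{eq:mass},
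\[
-6\sum_\ell t(\ell)\le\frac12\sum_{y,z}|K_{yz}|^2=\frac s{2p}.
\]
The right side of \eqref{eq:third} is thus at most $\frac32p^2s$. Hence $p^2\ge\frac4{3(s+1)}\ge\frac4{3N}$, and $d\ge(N-1)p$ gives the theorem.
\end{proof}

For $N\ge16$ this bound exceeds $\sqrt N$. Together with Fact~\ref{fact:nrank} and the upper bound $2\sqrt N$ of \cite{LWW14}, it has the following consequence.

\begin{corollary}
For even $n\ge4$ we have $\lceil\log_2\nrank(\IP_n)\rceil=\lceil\log_2\prank(\IP_n)\rceil=n/2+1$.
\end{corollary}

A one-way protocol that computes a matrix in expectation with $q$ qubits gives a PSD-factorization of size $2^q$. So for these $n$, no qubit can be saved in the protocol of \cite{LWW14}. Moreover, de Wolf \cite{Wol03} proved that the nondeterministic quantum communication complexity of a Boolean matrix $A$ is $\lceil\log_2\nrank(A)\rceil+1$. For inner product and even $n\ge4$, it is therefore exactly $n/2+2$.

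\subsection{Supports with bounded independence}

Higher moments give bounds beyond the square root of the rank. We use the noncommutative Khintchine inequality in the following form.

\begin{fact}[\cite{Buc05}]\label{fact:khin}
For Hermitian matrices $H_i$, independent uniform signs $\xi_i$, and an integer $k\ge1$,
\[
\E\Tr\Big(\sum_i\xi_iH_i\Big)^{2k}\le(2k-1)!!\,\Tr\Big(\sum_iH_i^2\Big)^k .
\]
\end{fact}

\begin{theorem}\label{thm:moore}
Let $k\ge1$ and let $A$ be a $0/1$-matrix with $m$ columns. Suppose that, under some distribution on the rows, the entries in any set of at most $2k$ columns are independent uniform bits. Then
\[
\prank(A)\ge\nrank(A)\ge\tfrac12\,(m/k)^{k/(k+1)} .
\]
\end{theorem}

\begin{proof}
Take a matrix of rank $d$ with the support of $A$, and apply Lemma~\ref{lem:iso} to its columns. For a random row $x$ let $G=p\sum_{y\in S}(-1)^{A(x,y)}\sigma_y$. With probability at least $1/2$ the row has a $1$ in $S$, and then $G$ has the eigenvalue $-1$ as before.

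The trace of $G^{2k}$ is a polynomial of degree at most $2k$ in the signs, so its expectation is the same as for independent signs. By Fact~\ref{fact:khin},
\[
\tfrac12\le\E\Tr G^{2k}\le(2k-1)!!\,rp^k\le k^kd^{k+1}/m^k .
\]
Rearranging and using Fact~\ref{fact:nrank} gives the claim.
\end{proof}

\begin{example}
Take a graph with $v$ vertices, $m$ edges and no cycle of length at most $2k$. Let $A$ record which edges belong to which cuts. Any set of at most $2k$ edges is a forest, so a uniformly random cut satisfies the hypothesis. The entries of $A$ are the squares of $(a_i-a_j)/2$ for $a\in\{\pm1\}^v$, so $\prank(A)\le v$ by Fact~\ref{fact:root}. Theorem~\ref{thm:moore} therefore contains the Moore bound $m=O_k(v^{1+1/k})$. It is tight up to a constant for $k=1,2,3,5$, by complete graphs, incidence graphs of projective planes, and Benson's graphs \cite{Ben66}.
\end{example}

\begin{example}
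The rows of $\IP_n$ are the linear functions on $\F_2^n$. Take instead all polynomials of degree at most a fixed $j$. Their values at any $2^{j+1}-1$ points are independent, since the dual Reed--Muller code has distance $2^{j+1}$. With $k=2^j-1$ we find that the PSD-rank is $\Omega_j(N^{1-2^{-j}})$, although the rank is still at most $N$. The quadratic saving is thus lost already at degree two.
\end{example}

\section{A lower bound based on the entries}

In this section we prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $\alpha_0>0$. If $X\subseteq\F_2^n$ and $|X|\ge\alpha_0N$, then
\[
\prank(\IP_X)\ge(1-o(1))\sqrt{2|X|}\qquad\text{as }n\to\infty,
\]
where the error term depends only on $\alpha_0$ and $n$. In particular, $\prank(\IP_n)\ge(\sqrt2-o(1))\sqrt N$.
\end{theorem}

Inequality \eqref{eq:third} would give the constant $\sqrt2$ if we could drop the sum over lines. That sum can be substantial, however. We will compensate for it by attaching a subspace of small dimension to each column, and discarding the part of $G_xv_y$ that lies in this subspace. The values of the entries are needed to show that the eigenvalue $-1$ survives this operation.

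Throughout the section $\alpha=|X|/N$ and $n$ is sufficiently large. Implied constants may depend on $\alpha_0$.

\subsection{A normal form for factorizations}

We first make the column factors isotropic and of rank one, while keeping almost every row spread out.

\begin{lemma}\label{lem:normal}
Suppose that $\alpha\ge\alpha_0$ and $d=\prank(\IP_X)\le2\sqrt N$. Then there is an isotropic family in $\C^r$, indexed by some $S\subseteq\F_2^n\setminus\{0\}$, with $r\le d$ and $p\le(1+o(1))d/N$. Moreover, there are a set $X'\subseteq X$ of size $(\alpha-o(1))N$ and states $\rho_x$ on $\C^r$, for $x\in X'$, such that the probability distributions $\pi_x(y)=p\,v_y^*\rho_xv_y$ on $S$ satisfy
\begin{itemize}
\item[(a)] $\pi_x(y)=0$ if $x\cdot y=0$;
\item[(b)] $\pi_x(T)\le O(n^4)\sqrt{|T|/N}$ for every $T\subseteq S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y$ be the set of columns of $\IP_X$ with at least $|X|/3$ ones. Note that $0\notin Y$. Parseval's identity gives $\sum_y(\sum_{x\in X}\chi_x(y))^2=N|X|$, so at most $9/\alpha$ columns lie outside $Y$.

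Let $E_x,F_y$ be a factorization of size $d$. For $y\in Y$ put $f_y=F_y^{1/2}g_y$, where $g_y$ is a standard complex Gaussian vector, and let $Q(x,y)=f_y^*E_xf_y$. If $x\cdot y=0$ then $Q(x,y)=0$. Otherwise $Q(x,y)$ is distributed as $Q=\sum_j\lambda_jW_j$. Here the $W_j$ are independent exponential variables of mean one, and the $\lambda_j\ge0$ are the eigenvalues of $F_y^{1/2}E_xF_y^{1/2}$, which sum to one. Convexity gives $\E e^{Q/2}\le2$, and we have $\E e^{-nQ}=\prod_j(1+n\lambda_j)^{-1}\le1/n$. Hence
\[
\Pr[Q>4n]\le2e^{-2n},\qquad\Pr[Q<1/n]\le e/n .
\]
Call $(x,y)$ \emph{small} if $x\in X$, $x\cdot y=1$ and $Q(x,y)<1/n$. A column has at most $N/2$ ones. By a union bound and Markov's inequality, we can fix each $g_y$ so that $Q(x,y)\le4n$ for all $x\in X$ and column $y$ has at most $3N/n$ small entries. Then
\begin{equation}\label{eq:colmean}
\frac1N\sum_{x\in X}Q(x,y)\ge\Big(\frac\alpha3-\frac3n\Big)\frac1n=\Omega(1/n),
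\end{equation}
and in particular $f_y\ne0$.

Apply Lemma~\ref{lem:iso} to $(f_y)_{y\in Y}$. This gives $r\le d$ and $p\le d/|Y|=(1+o(1))d/N$. Let $E'_x$ be $(L^{-1})^*E_xL^{-1}$ multiplied by a positive constant, the same for all $x$. We can choose the constant so that
\[
p\,v_y^*E'_xv_y=c_yQ(x,y)
\]
for a probability distribution $c$ on $S$, namely the one proportional to $\|Lf_y\|^{-2}$. By isotropy, $\Tr E'_x=\sum_yc_yQ(x,y)\le4n$.

We next show that $c$ is spread out. Let $H_x=p\sum_yc_y\chi_x(y)\sigma_y$, so that $\E_x\|H_x\|_F^2=p^2\|c\|^2$. For $x\in X$ we have
\[
\sum_yc_y^2Q(x,y)=-\Tr(E'_xH_x)\le4n\|H_x\|_F .
\]
Summing over $X$ and using \eqref{eq:colmean} gives $\Omega(1/n)\|c\|^2\le4np\|c\|$. Thus $\|c\|=O(n^2p)=O(n^2/\sqrt N)$.

Finally we bound $\Tr E'_x$ from below. Since $\E_x(\sum_yc_y\chi_x(y))^2=\|c\|^2=o(1)$, the set $\{y\in S:x\cdot y=1\}$ has $c$-measure at least $1/3$ for all but $o(N)$ values of $x$. By Markov's inequality, the small entries of row $x$ have $c$-measure at most $1/12$ for all but $36N/n$ values of $x$. Let $X'$ consist of the $x\in X$ with both properties. For these, $\Tr E'_x\ge1/(4n)$, and we put $\rho_x=E'_x/\Tr E'_x$. Then (a) holds, and $\pi_x(y)\le16n^2c_y$. Property (b) follows from $c(T)\le\sqrt{|T|}\,\|c\|$.
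\end{proof}

\subsection{Compensating for the lines}

Given projections $(\Pi_y)_{y\in S}$ and a line $\ell=\{y,z,w\}$, define
\[
\Delta(\ell)=6t(\ell)+\|\Pi_y(\sigma_z-\sigma_w)v_y\|^2+\|\Pi_z(\sigma_w-\sigma_y)v_z\|^2+\|\Pi_w(\sigma_y-\sigma_z)v_w\|^2 .
\]
We want projections of small rank for which these numbers are nearly nonnegative in total. The following configuration shows what to aim for.

\begin{example}
Suppose the three vectors are $(e_1-e_2)/\sqrt2$, $(e_2-e_3)/\sqrt2$ and $(e_3-e_1)/\sqrt2$, so that $t(\ell)=-1/8$. To each vector attach the projection onto the two coordinates that it uses. Each squared norm in $\Delta(\ell)$ is then $1/4$, and $\Delta(\ell)=0$.
\end{example}

In general there is no preferred basis, and the subspaces have to be built from the vectors themselves. Below, $\poly(n)$ denotes a quantity bounded by an absolute polynomial in $n$.

\begin{lemma}\label{lem:lines}
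For every isotropic family indexed by $S\subseteq\F_2^n\setminus\{0\}$, there are projections $\Pi_y$ of rank $\poly(n)$ such that
\[
\sum_\ell\Delta(\ell)\ge-O\Big(\frac s{pn}\Big).
\]
\end{lemma}

\begin{proof}
Put $\eps=1/n$, and call a pair $(y,z)$ \emph{heavy} if $|K_{yz}|\ge\eps$. By \eqref{eq:mass} there are at most $s/(p\eps^2)$ heavy pairs.

\medskip\noindent\emph{Step 1: covering most heavy pairs by small sets.}
Let $\Gamma(y)=\{z\in S:|K_{yz}|\ge\eps^2/2\}$. By \eqref{eq:mass}, $|\Gamma(y)|\le4/(p\eps^4)$. Call a heavy pair $(y,z)$ \emph{poor} if $|\Gamma(y)\cap\Gamma(z)|<\eps^5/(2p)$.

We claim that for each $y$, the set $B$ of all $z$ with $(y,z)$ poor has fewer than $\eps/p$ elements. Suppose otherwise. We have
\[
\sum_{z,w\in B}|K_{zw}|^2=\Big\|\sum_{z\in B}\sigma_z\Big\|_F^2\ge\Big(\sum_{z\in B}|K_{yz}|^2\Big)^2\ge\eps^4|B|^2 .
\]
So some $z\in B$ has $\sum_{w\in B}|K_{zw}|^2\ge\eps^4|B|$. The terms with $w\notin\Gamma(z)$ contribute at most $\eps^4|B|/4$, whence $|B\cap\Gamma(z)|\ge\frac34\eps^4|B|\ge\eps^5/(2p)$. Since $B\subseteq\Gamma(y)$, the pair $(y,z)$ is not poor, a contradiction. There are thus at most $\eps s/p$ poor pairs.

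Select each element of $S$ independently with probability $\min(1,8p/\eps^6)$. Let $T_1,T_2,\dots$ be the sets $\Gamma(w)$ for the selected $w$. A heavy pair that is not poor fails to lie in a common $T_i$ with probability at most $e^{-4n}$, and there are at most $4^n$ pairs. The number of $T_i$ containing a given point is a sum of independent indicators, with mean at most $32n^{10}$. The expected total number of sets is at most $8n^6r$. By the Chernoff and Markov inequalities we can fix a selection for which, with $D=64n^{10}$,
\begin{equation}\label{eq:cells}
\begin{gathered}
\text{there are at most $Dr$ sets, each of size at most $D/p$,}\\
\text{and each point of $S$ lies in at most $D$ of them,}
\end{gathered}
\end{equation}
and every heavy pair that is not poor lies in some $T_i$.

\medskip\noindent\emph{Step 2: a projection for each set.}
This step uses only \eqref{eq:cells}. Let $C_i=p\sum_{z\in T_i}\sigma_z$, so that $\Tr C_i\le D$ and $\sum_iC_i\preceq DI$. Put $\theta=\eps^7/D^2$, and let $U_i$ project onto the eigenspaces of $C_i$ with eigenvalue at least $\theta$. Then $U_i\preceq C_i/\theta$, and so
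\begin{equation}\label{eq:U}
\rank(U_i)\le D/\theta,\qquad\sum_iU_i\preceq(D/\theta)I .
\end{equation}
Moreover,
\[
\sum_i\sum_{z,w\in T_i}|K_{zw}-v_z^*U_iv_w|^2=\frac1{p^2}\sum_i\Tr\big((I-U_i)C_i^2\big)\le\frac{Dr\cdot\theta D}{p^2}=\eps^7\,\frac sp .
\]
Hence all but at most $\eps s/p$ pairs $(z,w)$ satisfy
\begin{equation}\label{eq:capture}
|K_{zw}-v_z^*U_iv_w|\le\eps^3\qquad\text{for every $i$ with }z,w\in T_i .
\end{equation}

\medskip\noindent\emph{Step 3: enlarging the sets.}
Write $i\sim j$ if $i=j$ or $\|U_iU_j\|_F\ge\eps^3$. This relation is symmetric. By \eqref{eq:U},
\[
\sum_j\|U_iU_j\|_F^2=\Tr\Big(U_i\sum_jU_j\Big)\le\poly(n),
\]
so each $i$ is related to $\poly(n)$ indices. Define
\[
T_i^+=\{z\in S:\|U_iv_z\|\ge\eps^3\}\ \cup\ \bigcup_{j\sim i}T_j .
\]
By \eqref{eq:mass} and \eqref{eq:U}, $|T_i^+|\le\poly(n)/p$. Each $z$ lies in $\poly(n)$ of these sets, because $\sum_i\|U_iv_z\|^2\le D/\theta$ and $z$ lies in at most $D$ sets $T_j$. Thus the $T_i^+$ satisfy \eqref{eq:cells} with some $D^+=\poly(n)$ in place of $D$.

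Applying Step 2 to them gives projections $U_i^+$ of rank $\poly(n)$. All but at most $\eps s/p$ pairs satisfy \eqref{eq:capture} with $T_i^+,U_i^+$ in place of $T_i,U_i$.

Let $\Pi_y$ project onto the sum of the ranges of all $U_i$ with $y\in T_i$ and all $U_i^+$ with $y\in T_i^+$. Its rank is $\poly(n)$.

\medskip\noindent\emph{Step 4: estimating $\Delta$.}
We always have $\Delta(\ell)\ge6t(\ell)$. If $\ell=\{y,z,w\}$ and $(z,w)$ is not heavy, then $|t(\ell)|\le\frac\eps2(|K_{yz}|^2+|K_{yw}|^2)$. By \eqref{eq:mass}, such lines contribute at least $-O(\eps s/p)$ in total. At most $3\eps s/p$ lines contain a pair that is poor or that violates one of the two versions of \eqref{eq:capture}. Each of them contributes at least $-6$.

At most $s/(p\eps^2)$ lines remain, since all their pairs are heavy. It suffices to show that each has $\Delta(\ell)\ge-24\eps^3$. Label the points of such a line $1,2,3$, and put
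\[
\xi=(\sigma_2-\sigma_3)v_1=K_{21}v_2-K_{31}v_3 .
\]

Suppose first that some $T_i^+$ contains all three points, and let $U=U_i^+$. Then $U\preceq\Pi_1$, so
\[
\|\Pi_1\xi\|^2\ge\|U\xi\|^2\ge-2\re\big(K_{12}\,(v_2^*Uv_3)\,K_{31}\big)\ge-2t(\ell)-2\eps^3 .
\]
The same holds at the other two points, and so $\Delta(\ell)\ge-6\eps^3$.

Now suppose that no $T_i^+$ contains all three points. For each pair of points choose a set $T_i$ containing it, and denote the three associated projections by $U_{12},U_{13},U_{23}$. By the definition of the enlarged sets,
\[
\|U_{12}v_3\|<\eps^3,\qquad\|U_{13}v_2\|<\eps^3,\qquad\|U_{12}U_{13}\|_F<\eps^3 .
\]
Let $a=K_{21}U_{12}v_2$, $b=K_{31}U_{13}v_3$ and $\tau=a-b$. The last three inequalities give
\[
\re(\tau^*\xi)\ge\|a\|^2+\|b\|^2-2\eps^3,\qquad\|\tau\|^2\le\|a\|^2+\|b\|^2+2\eps^3 .
\]
Since $\tau$ lies in the range of $\Pi_1$,
\[
\|\Pi_1\xi\|^2\ge2\re(\tau^*\xi)-\|\tau\|^2\ge|K_{12}|^2\|U_{12}v_2\|^2+|K_{13}|^2\|U_{13}v_3\|^2-6\eps^3 .
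\]
Add the corresponding inequalities for the points $2$ and $3$. In the sum, the coefficient of $|K_{12}|^2$ is
\[
\|U_{12}v_1\|^2+\|U_{12}v_2\|^2\ge2|v_1^*U_{12}v_2|\ge2|K_{12}|-2\eps^3,
\]
by \eqref{eq:capture}, and likewise for the other pairs. Therefore
\[
\Delta(\ell)\ge6t(\ell)+2\big(|K_{12}|^3+|K_{23}|^3+|K_{31}|^3\big)-24\eps^3\ge-24\eps^3,
\]
where the last step is the AM--GM inequality.
\end{proof}

\subsection{Combining the two lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=\prank(\IP_X)$. We may assume that $d\le2\sqrt N$. Take the isotropic family and states of Lemma~\ref{lem:normal}, and the projections of Lemma~\ref{lem:lines}. Note that $pr\le(1+o(1))d^2/N=O(1)$. We estimate
\[
\Phi=\E_x\sum_{y\in S}p\,(1-\chi_x(y))\,\|(I-\Pi_y)G_xv_y\|^2
\]
from both sides.

For the upper bound, expand $G_xv_y=p\sum_z\chi_x(z)\sigma_zv_y$. The average of $(1-\chi_x(y))\chi_x(z)\chi_x(w)$ is $1$ if $z=w$, is $-1$ if $y+z+w=0$, and is $0$ otherwise. Hence
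\begin{align*}
\frac\Phi{p^3}={}&\sum_{y,z}|K_{yz}|^2-6\sum_\ell t(\ell)\\
&-\sum_y\Big(\sum_z\|\Pi_y\sigma_zv_y\|^2-\sum_{z+w=y}(\sigma_zv_y)^*\,\Pi_y\,\sigma_wv_y\Big),
\end{align*}
where all indices range over $S$. For fixed $y$, the terms in parentheses that belong to a line $\{y,z,w\}$ add up to $\|\Pi_y(\sigma_z-\sigma_w)v_y\|^2$. The other terms in parentheses are nonnegative. By \eqref{eq:mass} and Lemma~\ref{lem:lines},
\begin{equation}\label{eq:upper}
\Phi\le p^3\Big(\frac sp-\sum_\ell\Delta(\ell)\Big)\le(1+O(1/n))\,pr\le(1+o(1))\frac{d^2}N .
\end{equation}

For the lower bound, let $x\in X'$. By property (a) and \eqref{eq:eig}, we have $\rho_x^{1/2}G_x=-\rho_x^{1/2}$. Thus $\rho_x=G_x\rho_xG_x\preceq G_x^2$, and \eqref{eq:G} gives $\frac1N\sum_{x\in X'}\rho_x\preceq pI$. Let
\[
J_x=\{y\in S:\Tr(\rho_x\Pi_y)>N^{-1/4}\}.
\]
These sets are small on average:
\[
\frac1N\sum_{x\in X'}|J_x|\le N^{1/4}\sum_{y\in S}p\rank(\Pi_y)\le N^{1/4}\,r\,\poly(n)\le N^{3/4}\poly(n).
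\]
Property (b) and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:J}
\frac1N\sum_{x\in X'}\pi_x(J_x)=O\big(N^{-1/8}\poly(n)\big)=o(1).
\end{equation}

For $y\in S\setminus J_x$ we have $\|\rho_x^{1/2}\Pi_y\|_F\le N^{-1/8}$, and therefore
\[
\|\rho_x^{1/2}v_y\|=\|\rho_x^{1/2}G_xv_y\|\le\|(I-\Pi_y)G_xv_y\|+N^{-1/8}\|G_xv_y\| .
\]
Take the $\ell_2$-norm of each term over the pairs with $x\in X'$, $y\in S\setminus J_x$ and $x\cdot y=1$, giving every pair weight $p/N$. By (a) and \eqref{eq:J}, the left side has squared norm
\[
\frac1N\sum_{x\in X'}(1-\pi_x(J_x))=\alpha-o(1).
\]
The first term on the right has squared norm at most $\Phi/2$. The second has squared norm at most $N^{-1/4}\,\E_x\Tr G_x^2=N^{-1/4}pr=o(1)$. The triangle inequality gives $\Phi\ge2\alpha-o(1)$.

Comparing this with \eqref{eq:upper}, we obtain $d^2\ge(2\alpha-o(1))N=(2-o(1))|X|$.
\end{proof}

\section{PSD-factorizations from covering codes}\label{sec:upper}

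The protocol of \cite{LWW14} splits $x$ into two halves. In additive terms, it writes $x$ as a sum of two elements from the union of two coordinate subspaces. The same idea works for any set $Z$ whose sumset $Z+Z$ contains the rows.

\begin{proposition}\label{prop:sum}
If $Z\subseteq\F_2^n$ is nonempty and $X\subseteq Z+Z$, then $\rprank(\IP_X)\le|Z|-1$.
\end{proposition}

\begin{proof}
For each $x\in X$ choose $a,b\in Z$ with $x=a+b$, and put $M(x,y)=(\chi_a(y)-\chi_b(y))/2$. Then $M(x,y)^2=\IP_n(x,y)$. The differences $\chi_a-\chi_b$ with $a,b\in Z$ span a space of dimension $|Z|-1$, so Fact~\ref{fact:root} applies.
\end{proof}

The first example shows that the constant in Theorem~\ref{thm:main} cannot be increased.

\begin{example}
Let $n$ be even, identify $\F_2^n$ with $\F_{2^{n/2}}\times\F_{2^{n/2}}$, and let $Z=\{(a,a^3):a\in\F_{2^{n/2}}\}$. This is the set underlying the double-error-correcting BCH code. For $a\ne b$, the values $a+b$ and $a^3+b^3$ determine $ab$, and hence $\{a,b\}$. So $X=Z+Z$ has $1+\binom{\sqrt N}2=(\frac12-o(1))N$ elements, and $\rprank(\IP_X)\le\sqrt N-1\le\sqrt{2|X|}$.
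\end{example}

The constant remains optimal when almost all rows are present. For this we use the radius-two case of a recent construction.

\begin{fact}[{\cite[Section 4, Eq.~(9)]{Cov26}}]\label{fact:almost}
For an infinite sequence of $n$, there is a binary matrix with $n$ rows and $(1+o(1))\sqrt{2N}$ columns such that all but $o(N)$ vectors of $\F_2^n$ are sums of two columns.
\end{fact}

\begin{corollary}
For an infinite sequence of $n$, there is a set $X$ of $(1-o(1))N$ rows such that both $\prank(\IP_X)$ and $\rprank(\IP_X)$ equal $(\sqrt2+o(1))\sqrt N$.
\end{corollary}

\begin{proof}
Let $Z$ be the set of columns in Fact~\ref{fact:almost}, and let $X=Z+Z$. Proposition~\ref{prop:sum} gives the upper bound, and Theorem~\ref{thm:main} gives the lower bound.
\end{proof}

We finally turn to the whole matrix. For $n\ge2$, let $\ell_2(n,2)$ be the least length of a binary linear code of codimension $n$ and covering radius~2. Every vector of $\F_2^n$ is a sum of at most two columns of the parity-check matrix of such a code. Taking $Z$ to consist of these columns and zero, we obtain the following.

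\begin{corollary}\label{cor:full}
$(\sqrt2-o(1))\sqrt N\le\prank(\IP_n)\le\rprank(\IP_n)\le\ell_2(n,2)$.
\end{corollary}

It is known that $\ell_2(n,2)\le\frac{13}8\sqrt N-1$ for even $n\ge28$ \cite{DMP25}, and that $\ell_2(n,2)\le\frac5{2\sqrt2}\sqrt N-1$ for odd $n\ge3$ \cite{GDT91}. These give the constants stated in the introduction. Further improvements to the codes, such as those in \cite{Wu26,DMPW26}, carry over directly. By Corollary~\ref{cor:full}, along any sequence of $n$ with $\ell_2(n,2)=(1+o(1))\sqrt{2N}$, the real and complex PSD-ranks of the whole matrix are both $(\sqrt2+o(1))\sqrt N$.

\appendix

\section{Proof of Lemma~\ref{lem:iso}}

Among the nonempty sets $S\subseteq Y$ that minimize $\dim\mathrm{span}\{f_y:y\in S\}/|S|$, choose one of least size. Let $r$ be the dimension of its span, and identify the span with $\C^r$. Then $r\le d$ and $p=r/s\le d/|Y|$. Every nonempty proper subset $S'$ of $S$ spans a space of dimension strictly greater than $p|S'|$.

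For $w\in\R^S$ put
\[
\Sigma(w)=\sum_{y\in S}e^{w_y}f_yf_y^*,\qquad\varphi(w)=\ln\det\Sigma(w)-p\sum_{y\in S}w_y .
\]
Since $ps=r$, adding the same constant to all coordinates of $w$ does not change $\varphi$. We show that $\varphi$ attains its minimum.

Order $S$ so that $w_1\ge\dots\ge w_s$. Let $r_j$ be the dimension spanned by the first $j$ vectors, and let $B$ be the basis chosen greedily in this order. Keep only the term for $B$ in the Cauchy--Binet expansion of $\det\Sigma(w)$. As there are finitely many bases, there is a constant $C$ independent of $w$ such that
\[
\varphi(w)\ge\sum_{j\in B}w_j-p\sum_{j=1}^sw_j-C=\sum_{j=1}^{s-1}(w_j-w_{j+1})(r_j-pj)-C .
\]
For $j<s$ the number $r_j-pj$ is a positive multiple of $1/s$. Hence $\varphi(w)\ge(\max_yw_y-\min_yw_y)/s-C$, and the minimum is attained.

At a minimizer the partial derivatives vanish, which says that $e^{w_y}f_y^*\Sigma^{-1}f_y=p$ for every $y\in S$. Take $L=\Sigma^{-1/2}$. Then $\|Lf_y\|^2=pe^{-w_y}$, and so
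\[
p\sum_{y\in S}v_yv_y^*=\sum_{y\in S}e^{w_y}Lf_yf_y^*L=I . \tag*{$\square$}
\]

\end{document}
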